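# A SHARP THRESHOLD FOR WRITE-ONCE MEMORY IN LEARNING A MAP FROM POOLED COUNTS

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

In this paper we shall determine how much an incremental learner must write down to identify a map from few examples. An example consists of a uniformly random subset of the domain and its image, counted with multiplicities.

Let the map have $n$ arguments and two possible values, assigned independently with entropy $H$ each. About $2Hn/\log n$ examples determine it, and copying them takes $2Hn^2/\log n$ bits. Our learner reads $o(n)$ examples once and has unlimited computing time. It has a write-once notebook and an erasable memory of $o(n^2/\log n)$ bits.

We shall show that for such a learner *copying is optimal, including the constant*. If the notebook is shorter by any fixed fraction, the learner's mean square error is asymptotically no smaller than if it had seen no data.

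It follows that a one-pass learner whose memory is entirely erasable needs either $\Omega(n^2/\log n)$ bits or $\Omega(n)$ examples. Both orders are best possible. The constant for that case remains open.

## 2. Introducing the multi-set problem

**2.1.** Grenander (1981, Section 9.8) reduced the learning of semantics to the estimation of a map $\alpha:X\to Y$ from productions to connectors. One observes *couples*, each made up of the productions in a sentence and the connectors in its meaning, without being told which belongs to which.

He treated both members as sets, and left open the version in which frequencies are recorded. He also wanted his abduction machines to work incrementally. We take up the frequency version, with the subset of $X$ uniformly distributed as in his own experiment.

**2.2.** This version is now known as the *pooled data problem*. With two values it is coin weighing, or quantitative group testing, by random pools; see Erdős–Rényi (1963). The exact number of couples that determine the map, of order $n/\log n$, follows from El Alaoui et al. (2016) and Scarlett–Cevher (2017).

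For random pools the known efficient methods need a number of couples proportional to $n$. El Alaoui et al. (2017) calculated the threshold of message passing and suggested that the intervening range may be computationally hard. We know of no earlier lower bound on memory in this range.

**2.3.** Lower bounds on memory are known for other problems. Raz (2016) showed that learning parities requires quadratic memory or exponentially many examples. General methods were given by Raz (2017) and Garg–Raz–Tal (2018). For Gaussian regression with continuous unknowns, see Sharan–Sidford–Valiant (2019) and OpenAI (2026).

Those results show that subquadratic memory is insufficient. Here a subquadratic memory does suffice, since the unknowns and the counts are integers. We want to know exactly where it begins to suffice.

**2.4.** The difficulty is that a learner who knew half of the values of $\alpha$ could record each later couple at half the price. Entropy alone cannot distinguish this state of knowledge from that of a learner who has merely copied some couples. Indeed, the anti-concentration theorem of Rao–Yehudayoff (2018), which assumes only entropy, is sharp for just such subcubes.

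We shall therefore follow a second quantity, the concentration of a long alternating sum of independent samples from the posterior. Section 5 shows that a random couple can raise it by at most a constant factor on average. Section 6 shows that, while it remains small, a couple cannot be recorded cheaply.

Passing to sums to get beyond an entropy barrier is an idea of Bourgain (2005). The stopping argument with high moments in Section 7 is adapted from Raz (2017).

## 3. Formalization of the abduction machine

**3.1.** Logarithms are natural unless a base is shown. Fix $0<p<1$ and put
$$H=-p\log p-(1-p)\log(1-p),\qquad L^*=\frac{2Hn^2}{\log n}. \tag{3.1}$$

A two-valued map is a vector $x\in\{0,1\}^n$. It has the law $\pi$ under which the coordinates are independent with mean $p$. The couples are $(a_t,y_t)$, where $y_t=\langle a_t,x\rangle$ and the $a_t$ are uniform on $\{0,1\}^n$, independent of each other and of $x$.

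**Definition.** *An $(N,L,S)$-machine reads $N$ couples, once and in order. It has a notebook, which is an initially empty binary string of length at most $L$, and a scratch memory of $S$ bits. At each step it sees the time, the current couple, and both memories. It may then append to the notebook and overwrite the scratch memory. At the end it computes an estimate $\hat x\in\mathbb R^n$ from the two memories.*

The functions that do this are arbitrary. They may depend on random coins that are independent of the data.

**3.2.** Our main result is

**Theorem 1.** *Fix $0<\delta<1$ and let $n\to\infty$.*

*(i) If $N=o(n)$, $S=o(n^2/\log n)$ and $L\le(1-\delta)L^*$, then every $(N,L,S)$-machine satisfies*
$$P(\hat x=x)\to0,\qquad E|\hat x-x|^2\ge\big(p(1-p)-o(1)\big)n. \tag{3.2}$$

*(ii) There is a machine with $N=O(n/\log n)$, $S=0$ and $L\le(1+\delta)L^*$ for which $P(\hat x=x)\to1$.*

The error $p(1-p)n$ is that of the constant guess $(p,\dots,p)$. Thus we pass from no learning to complete learning at $L^*$.

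**Corollary 1.** *There is a $c=c(p,\delta)>0$ such that, for large $n$, every machine with $N\le cn$, $S\le cn^2/\log n$ and $L\le(1-\delta)L^*$ has $P(\hat x=x)\le\delta$.*

Proof: Otherwise we could choose counterexamples with $c\to0$ and $n\to\infty$, contradicting (i). Q.E.D.

Taking $L=0$ gives the statement about erasable memory in the Introduction.

**Remark 1.** Theorem 1 also applies to parties who hold $o(n/\log n)$ couples each, $o(n)$ in all, and speak once in turn. A party's couples fit in the scratch memory. Hence the least number of bits that enables a listener to recover $x$ is $(1+o(1))L^*$.

## 4. Two special machines

**4.1.** The first machine learns by rote, and its analysis is the usual first moment calculation.

Proof of Theorem 1(ii): Copy $N=\lceil(1+\delta/2)2Hn/\log n\rceil$ couples, using $n+O(\log n)$ bits for each. Output any consistent vector whose weight is within $n^{2/3}$ of $pn$. There are $e^{nH+o(n)}$ vectors of such weight, and $x$ is one of them with probability tending to one.

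A vector that differs from $x$ in $d$ places agrees with one couple with probability at most $(d+1)^{-1/2}$. The expected number of false solutions with $d\le n/\log^3n$ is therefore at most
$$(n+1)^{n/\log^3n}\,2^{-N/2}=o(1).$$
For larger $d$ it is at most $e^{nH+o(n)}n^{-(1-o(1))N/2}=o(1)$. Q.E.D.

**Corollary 2.** *Let $Y$ have any fixed number $m\ge2$ of elements. Consider machines with $N=o(n)$ and $S=o(n^2/\log n)$ that observe the multi-set images of uniform random subsets. The threshold notebook length for learning every $\alpha:X\to Y$, with probability tending to one uniformly in $\alpha$, is $2n^2/\log_2n$.*

Proof: For the lower bound take $p=1/2$ in Theorem 1(i). For the upper bound apply the preceding calculation to each set $\alpha^{-1}(y)$, admitting all $2^n$ candidates. The same copied couples serve for all $y$. Q.E.D.

**4.2.** The second machine is a form of iterative thresholding. It has $L=0$, $S=O(n\log n)$ and $N=O(n)$, so the condition $N=o(n)$ cannot be replaced by $N=O(n)$.

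Suppose that the current guess has at most $s$ errors, and let $f$ be $x$ minus the guess. Two fresh couples give $d=a-a'$ and $\langle d,f\rangle$. Average $T=\lceil Cs\log(2en/s)\rceil$ independent vectors $2\langle d,f\rangle d$, each of mean $f$. Add the average to the guess and round to $\{0,1\}^n$.

If at least $j=\lceil s/2\rceil$ errors remain, the average deviates by at least $j/2$ along some $u\in\{0,\pm1\}^n$ with $j$ non-zero entries. There are at most $(2en/s)^s$ such $u$. The variable $\langle d,f\rangle\langle d,u\rangle$ has subexponential norm $O(s)$, so Bernstein's inequality bounds the probability for each $u$ by $2e^{-cT}$.

For large $C$ a stage thus fails with probability at most $1/n$. The stages $s=n,\lfloor n/2\rfloor,\dots,1$ use $O(n)$ couples, and end at $x$ with probability tending to one.

## 5. Sums of independent samples

**5.1.** Let $\omega$ be a finite non-negative measure on $\{0,1\}^n$. We write $|\omega|$ for its mass, $\hat\omega(\xi)=\sum_x\omega(x)e^{i\langle\xi,x\rangle}$ for its Fourier transform, and $\omega^{a,y}$ for its restriction to $\{x:\langle a,x\rangle=y\}$. Its *atoms* are the numbers $\omega(x)$.

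For even $R$ put $z_R=x^1-x^2+\dots+x^{R-1}-x^R$, with $z_0=0$. For $\varepsilon>0$ let $\gamma$ be the normal law $N(0,2\varepsilon I)$ on $\mathbb R^n$, and define
$$\Psi_R(\omega)=\sum_{x^1,\dots,x^R}e^{-\varepsilon|z_R|^2}\prod_{j=1}^R\omega(x^j)=\int|\hat\omega|^R\,d\gamma. \tag{5.1}$$

This functional is homogeneous of degree $R$. The first expression shows that it is *increasing* in $\omega$, and the second that it is *convex*. Thus neither discarding mass nor averaging can raise it.

If $\nu$ is a probability measure, we take the $x^j$ to be independent with law $\nu$. Since $z_R$ has a non-negative Fourier transform and at most $(R+1)^n$ values,
$$\Psi_R(\nu)\ge P(z_R=0)=\max_cP(z_R=c)\ge(R+1)^{-n}. \tag{5.2}$$

Under $\pi$ the coordinates of $z_R$ are independent, with point probabilities $O(R^{-1/2})$. Hence there is a $D_0=D_0(p,\varepsilon)$, *independent of $R$*, such that
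$$\Psi_R(\pi)\le(D_0/\sqrt R)^n. \tag{5.3}$$

**5.2.** We first show that tuples obeying a linear relation contribute little to (5.1).

**Lemma 1.** *Let $\nu$ be a probability measure with atoms at most $e^{-\eta n}$, and let $R\ge4$ be even. For every non-zero $b\in\mathbb Z^R$ and every $c\in\mathbb Z^n$,*
$$E\Big[e^{-\varepsilon|z_R|^2}\,1\Big(\sum_jb_jx^j=c\Big)\Big]\le e^{(\varepsilon-\eta)n}\,\Psi_{R-4}(\nu). \tag{5.4}$$

Proof: For $s\ge0$ write $\psi(s)=\int|\hat\nu|^sd\gamma$, and let $U(s)$ be the mean of $|\hat\nu|^s$ over the torus $(\mathbb R/2\pi\mathbb Z)^n$. Both are non-increasing in $s$.

Let $b$ have $s$ non-zero entries. Given the corresponding $x^j$, the conditional expectation of $e^{-\varepsilon|z_R|^2}$ is at most $\psi(R-s)$, by the Fourier representation. If $s=1$, the relation has probability at most $e^{-\eta n}$ and we are done.

If $s\ge2$, the relation has probability at most $U(s)$. This follows from Fourier inversion and Hölder's inequality, since multiplication by a non-zero integer preserves the measure on the torus.

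Let $s'$ and $t$ be the largest even numbers not exceeding $s$ and $R-s$ respectively. Denote by $q$ the probability that $z_{s'-2}\in\{0,\pm1\}^n$. The difference of two samples lies in this set and has point probabilities at most $e^{-\eta n}$, so that
$$U(s)\le U(s')=P(z_{s'}=0)\le e^{-\eta n}q.$$

On the other hand, the symmetry of $z_t$ gives $Ee^{-\varepsilon|w+z_t|^2}\ge e^{-\varepsilon|w|^2}\psi(t)$ for every $w$. Taking for $w$ an independent copy of $z_{s'-2}$, we get
$$\psi(s'-2+t)\ge q\,e^{-\varepsilon n}\psi(t).$$
Consequently $U(s)\psi(R-s)\le e^{(\varepsilon-\eta)n}\psi(s'-2+t)$. Finally, $s'-2+t\ge R-4$. Q.E.D.

**5.3.** Given $\eta>0$, call $(\varepsilon,R)$ *admissible* if $0<\varepsilon\le\eta/4$, and either $R=2$, or $R\ge4$ is even with $(R+1)^{4/R}\le e^{\eta/4}$. The symbol $E_a$ denotes the average over $a\in\{0,1\}^n$.

**Lemma 2.** *For admissible $(\varepsilon,R)$ there is a constant $C_1$ such that, for large $n$, every measure $\omega$ with atoms at most $e^{-2\eta n}$ satisfies*
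$$n^{-1/2}\sum_yE_a\Psi_R(\sqrt n\,\omega^{a,y})\le C_1\Psi_R(\omega)+\Psi_R(\pi). \tag{5.5}$$

Proof: If $|\omega|<e^{-\eta n}$, the left side is at most $n^{R/2}e^{-R\eta n}$. This is less than $\Psi_R(\pi)$, by (5.2) when $R\ge4$ and by $\Psi_2(\pi)\ge e^{-\varepsilon n}$ when $R=2$.

Otherwise $\nu=\omega/|\omega|$ has atoms at most $e^{-\eta n}$. By homogeneity it suffices to prove
$$E\Big[e^{-\varepsilon|z_R|^2}P_a\big(\langle a,x^1\rangle=\dots=\langle a,x^R\rangle\big)\Big]\le C_1n^{-(R-1)/2}\Psi_R(\nu). \tag{5.6}$$

Write $x^1,\dots,x^R$ as the rows of a matrix. Call a pattern in $\{0,1\}^R$ *frequent* if it occurs in at least $\lambda n$ columns, where $\lambda>0$ will be chosen small.

Suppose first that the frequent patterns span $\mathbb R^R$. Choose $R-1$ of them that are independent modulo the vector $(1,\dots,1)$, and fix the entries of $a$ in all other columns. The equalities in (5.6) then prescribe the values of $R-1$ independent binomial counts, each with at least $\lambda n$ trials. Their probability is at most $(\lambda n)^{-(R-1)/2}$, as required.

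In the remaining case the frequent patterns are orthogonal to a non-zero integer vector $b$, taken from a finite list that depends only on $R$. Then $\sum b_jx^j$ has at most $2^R\lambda n$ non-zero entries, each with at most $2^R$ possible values. For small $\lambda$ and large $n$ there are thus at most $e^{\eta n/4}$ relations to consider.

For $R\ge4$, Hölder's inequality and (5.2) give
$$\Psi_{R-4}(\nu)\le\Psi_R(\nu)^{1-4/R}\le e^{\eta n/4}\Psi_R(\nu).$$
By Lemma 1 all these relations together contribute at most $e^{-\eta n/4}\Psi_R(\nu)$, which is negligible in (5.6). The same bound holds for $R=2$, since each relation has probability at most $e^{-\eta n}$ and $\Psi_2(\nu)\ge e^{-\varepsilon n}$. Q.E.D.

## 6. Directions of concentration

**6.1.** For a probability measure $\nu$ put
$$\rho_\nu(a)=\sqrt n\,\max_y\nu\{x:\langle a,x\rangle=y\}. \tag{6.1}$$

We shall use Theorem 1 of Rao–Yehudayoff (2018):

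*For $\beta,\tau>0$ there is a $C$ with the following property. If $V$ is uniform on a subset of $\{\pm1\}^n$ of size $2^{\beta n}$, then $\max_jP(\langle u,V\rangle=j)\le C/\sqrt n$ for all but $2^{(1-\beta+\tau)n}$ vectors $u\in\{\pm1\}^n$.*

**Lemma 3.** *For $\eta>0$ there are $C,c>0$ such that, for large $n$, every $\nu$ with atoms at most $e^{-\eta n}$ satisfies $P_a(\rho_\nu(a)>C)\le e^{-cn}$.*

Proof: Split $\nu$ according to the weight of $x$. The levels of mass less than $e^{-\eta n/2}$ contribute $o(1)$ to $\rho_\nu$. On any other level the conditional law has atoms at most $e^{-\eta n/2}$. It is therefore a mixture of uniform laws on subsets of the level, of a fixed exponential size.

On one level, $\langle a,x\rangle$ and $\langle2a-1,2x-1\rangle$ determine each other for given $a$. The quoted theorem thus applies to each subset, with an exceptional fraction $e^{-2cn}$ of the vectors $a$, for some $c>0$.

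By Markov's inequality, for all but a fraction $e^{-cn}$ of the vectors $a$, the subsets for which $a$ is exceptional have total weight at most $e^{-cn}$. These too contribute $o(1)$. Q.E.D.

**6.2.** The constant $c$ must be small when $\eta$ is small. If $\Psi_R$ is small as well, there are far fewer strongly exceptional directions.

**Lemma 4.** *Let $D\ge1$ and $0<\tau<1/2$. For every sufficiently large even $R$, and then for large $n$, every probability measure with $\Psi_R(\nu)\le(D/\sqrt R)^n$ satisfies*
$$\#\{a:\rho_\nu(a)\ge n^\tau\}\le2^{\tau n}. \tag{6.2}$$

Proof: Call this set $A$ and suppose that $\#A>2^{\tau n}$. We shall construct a set $Z$ of integer vectors and obtain contradictory bounds for its size.

*Choice of a frequency.* Let $y_a$ attain the maximum in (6.1), and put
$$g(\theta,x)=E_{a\in A}\cos\big(\theta(\langle a,x\rangle-y_a)\big).$$
Its mean over $x\sim\nu$ and uniform $\theta\in[0,2\pi]$ is at least $n^{\tau-1/2}$. The condition
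$$\operatorname{dist}(j\theta,2\pi\mathbb Z)\ge n^{(\tau-1)/2},\qquad j=1,\dots,R, \tag{6.3}$$
fails only on a set of measure $o(n^{\tau-1/2})$. Since $g\le1$, we can fix a $\theta$ that satisfies (6.3) and has $E_\nu g(\theta,x)\ge2n^{-1/2}$. The set $T=\{x:g(\theta,x)\ge n^{-1/2}\}$ then has $\nu(T)\ge n^{-1/2}$.

*Localization.* Choose a closed Euclidean ball $B$, with center $o$ and radius $r$, that maximizes $\nu(T\cap B)e^{-r^2/R}$. Comparison with the ball circumscribing the cube gives
$$r^2\le n/4,\qquad \nu(T\cap B)\ge n^{-1/2}e^{-n/(4R)}.$$

Let $\nu'$ be $\nu$ conditioned on $T\cap B$. If $|u|^2\le n$, every point of $B$ with $\langle u,x-o\rangle\ge n/R$ has squared distance at most $r^2-n/R^2$ from $o+u/R$. By maximality these points have $\nu'$-measure at most $e^{-n/R^3}$.

Form $z=z_R$ from independent samples of $\nu'$. Except with probability $R^2e^{-n/R^3}$, we have $|\langle x^i-o,x^j-o\rangle|\le n/R$ for all $i\ne j$, and hence $|z|^2\le2Rn$. Moreover, by (5.2) and monotonicity, each value of $z$ has probability at most
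$$\Psi_R(\nu')\le n^{R/2}e^{n/4}(D/\sqrt R)^n. \tag{6.4}$$

*The lower bound.* Put $F(z)=E_{a\in A}e^{i\theta\langle a,z\rangle}$. Since $\nu'$ is supported on $T$,
$$EF(z)=E_{a\in A}|\hat\nu'(\theta a)|^R\ge\big(E_{\nu'}g(\theta,x)\big)^R\ge n^{-R/2}.$$
As $|F|\le1$, for large $n$ the vector $z$ lies with probability at least $n^{-R}$ in
$$Z=\{z\in\mathbb Z^n:\ |z|^2\le2Rn,\ |F(z)|\ge n^{-R}\}.$$
Together with (6.4) this gives
$$\#Z\ge\big(\sqrt R/(2D)\big)^n. \tag{6.5}$$

*The upper bound.* Let $s=\lceil n^{1-\tau/2}\rceil$ and $W=a^1-a^2+\dots-a^{2s}$, where the $a^l$ are independent and uniform on $A$. Put
$$G(\phi)=\sum_{j\in\mathbb Z}e^{-j^2/R}e^{ij\phi}.$$
Poisson summation shows that $G\ge0$, and clearly $G\le G(0)\le3\sqrt R$. We have
$$\#Z\cdot e^{-2n}n^{-2Rs}\le\sum_{z\in\mathbb Z^n}e^{-|z|^2/R}|F(z)|^{2s}=E\prod_{i=1}^nG(\theta W_i). \tag{6.6}$$

We reveal the coordinates of a uniform $a\in A$ one at a time, as Rao and Yehudayoff do. Let $q=(\tau/10)^2$. Call coordinate $i$ *free* if the conditional probability of $a_i=1$, given the earlier coordinates, lies in $[q,1-q]$.

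The numbers $h_i=-\log P(a_i\mid a_1,\dots,a_{i-1})$ add up to $\log\#A>\tau n\log2$. At a non-free coordinate the conditional mean of $e^{h_i/2}$ is at most $1+\sqrt q$. By Markov's inequality the non-free $h_i$ add up to at most $\tau n/3$, except with probability $e^{-\tau n/15}$.

Each free $h_i$ is at most $\log(1/q)$. Apart from the exceptional event there are therefore at least $4\lambda n$ free coordinates, where
$$\lambda=\frac{\tau}{12\log(1/q)}$$
depends on $\tau$ only.

Now reveal the coordinates of all $2s$ copies together. Call $i$ *active* if it is free for at least $2\lambda s$ of them. Except with probability
$$4^se^{-\tau ns/15}\le(3\sqrt R)^{-n},$$
at least $s$ copies have $4\lambda n$ free coordinates. In that case at least $\lambda n$ coordinates are active.

Whether $i$ is active is decided by the earlier coordinates. Given these, the bits $a_i^l$ are independent. For active $i$ and $1\le|j|\le R$, (6.3) gives
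$$\big|E[e^{ij\theta W_i}\mid\text{past}]\big|\le\exp\big(-2\lambda sq\sin^2(j\theta/2)\big)=o(1).$$
Since $\sum_{|j|>R}e^{-j^2/R}<1/2$, the conditional mean of $G(\theta W_i)$ is then at most $2$.

Put $m_i=2$ for active $i$ and $m_i=3\sqrt R$ otherwise. Then $E\prod_i(G(\theta W_i)/m_i)\le1$. Separating the exceptional event, we find that the right side of (6.6) is at most $3^nR^{(1-\lambda)n/2}+1$. As $n^{2Rs}=e^{o(n)}$,
$$\#Z\le\big(23R^{(1-\lambda)/2}\big)^n.$$
This contradicts (6.5) as soon as $R^{\lambda/2}>46D$. Q.E.D.

**6.3.** The last two lemmas give a moment bound of nearly the highest possible order.

**Lemma 5.** *Let $\eta>0$, $D\ge1$, $0<\delta<1$, and put*
$$k=\Big(1-\frac\delta2\Big)\frac{2n}{\log_2n}. \tag{6.7}$$
*There is a $C_2\ge1$ such that the following holds for every sufficiently large even $R$, and then for large $n$. If the probability measure $\nu$ has atoms at most $e^{-\eta n}$ and $\Psi_R(\nu)\le(D/\sqrt R)^n$, then $E_a\rho_\nu(a)^k\le C_2^k$.*

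Proof: Take $C,c$ from Lemma 3. Apply Lemma 4 with $\tau\le\delta/2$ so small that $4^\tau\le e^c$. Since always $\rho_\nu\le\sqrt n$,
$$E_a\rho_\nu^k\le C^k+e^{-cn}n^{\tau k}+2^{-(1-\tau)n}n^{k/2}\le C^k+2.$$
Q.E.D.

## 7. Learning with a short notebook

**7.1.** We now prove Theorem 1(i). By averaging over the coins we may assume that the machine is deterministic.

The constants are chosen in the following order:

1. Put $\eta=\delta H/5$ and $\varepsilon=\eta/4$.
2. Put $D=e^4\max(1,D_0)$, with $D_0$ from (5.3).
3. Take $R$ so large that $(\varepsilon,R)$ is admissible and Lemma 5 applies.
4. Put $\kappa=\min(\eta/2,1/R)$ and take an integer $J\ge3H/\kappa$.

With $k$ as in (6.7), the assumption on $L$ gives
$$\frac{L\log2}{k}\le\Big(1-\frac\delta2\Big)Hn. \tag{7.1}$$

**7.2.** We first simulate the machine in $J$ *epochs*, each supplied with $N$ fresh couples. In epoch $j$ the simulation runs until the machine has finished, or is about to write a notebook bit beyond the first $\lceil jL/J\rceil$. The remaining couples of the epoch are ignored. An interrupted step can be resumed if we keep its couple, the old scratch contents, and a few counters.

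Given $x$, the couples are independent and identically distributed, so the joint law of $(x,\hat x)$ is unchanged. From now on $N$ denotes the total number of couples supplied, which is still $o(n)$.

During an epoch the simulation uses a memory of $L/J+o(n^2/\log n)$ bits, besides the final memories of earlier epochs. Let the *state* $v$ consist of the time, all these memories, and all counts $y_t$ received so far.

Each state reached in an epoch determines the state $u$ with which that epoch began. At a given time in the epoch, the number of states descending from $u$ is at most
$$M=2^{L/J+o(n^2/\log n)}. \tag{7.2}$$

**7.3.** Write $(v,a,y)\to v'$ for a transition, where $0\le y\le n$. Give the initial state the weight $Q=1$, and put
$$Q(v')=\sum_{(v,a,y)\to v'}Q(v)\,2^{-n}n^{-1/2}. \tag{7.3}$$
States of weight zero never occur and are omitted. The states that record a given sequence of $t$ counts have total weight $n^{-t/2}$.

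For the purpose of analysis we shall stop the run in certain circumstances, depending on the state and on $x$. Define the measure $w_v$ by
$$Q(v)w_v(x)=P(\text{the unknown is }x,\ v\text{ is reached, and the run is not stopped up to and including }v).$$
Let $\tilde w_v$ be the same measure before the stopping rules are applied at $v$, so that $w_v\le\tilde w_v$.

The measure $\tilde w_{v'}$ is the average of the measures $\sqrt n\,w_v^{a,y}$, with weights proportional to the terms in (7.3). For every non-negative convex functional $\Phi$ it follows that
$$\sum_{v'}Q(v')\Phi(\tilde w_{v'})\le\sum_vQ(v)\,n^{-1/2}\sum_yE_a\Phi(\sqrt n\,w_v^{a,y}). \tag{7.4}$$
Here $v$ and $v'$ range over two successive times. We may also restrict both sums to the descendants of one $u$.

**7.4.** Put $M'=Mn^Ne^n$ and
$$\Lambda=N\log(2C_2)+\frac{\log M'}k.$$
By (7.1) and (7.2), for large $n$,
$$J\Lambda\le(1-\delta/2)Hn+o(n),\qquad\Lambda\le\kappa n/2. \tag{7.5}$$

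At time zero we stop if $\pi(x)>\exp(-nH+n^{2/3})$. At a later state $v$, in an epoch that began at $u$, we apply the following rules in order.

(a) Stop if the recorded counts satisfy $\sum_t|y_t-pn/2|>n\sqrt N$.

(b) Stop if $Q(v)<Q(u)/M'$.

(c) Stop if $\tilde w_v(x)>e^\Lambda w_u(x)$.

(d) If $v$ ends the epoch, stop when the measure $\omega$ left by (a)–(c) has $\Psi_R(\omega)>e^{2n}\Psi_R(\pi)$.

Rule (c), applied through at most $J$ epochs, and (7.5) give for large $n$
$$w_v(x)\le\exp(-nH+n^{2/3}+J\Lambda)\le e^{-2\eta n}. \tag{7.6}$$

The number of sequences of $t$ counts that pass (a) is at most
$$e^{\sqrt{Nn}}\Big(\sum_ye^{-|y-pn/2|/\sqrt n}\Big)^t\le e^{\sqrt{Nn}}(4\sqrt n)^t.$$
Hence, uniformly in time,
$$\sum_{v\text{ passes (a)}}Q(v)\le e^{o(n)}. \tag{7.7}$$

**7.5.** We can now follow the functional (5.1) through the run.

**Lemma 6.** *Fix any admissible pair, not necessarily the one chosen in 7.1, and let $\Psi$ be its functional. Uniformly in time,*
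$$\sum_vQ(v)\Psi(\tilde w_v)\le e^{o(n)}\Psi(\pi). \tag{7.8}$$

Proof: Denote the sum at time $t$ by $\sigma_t$, so that $\sigma_0=\Psi(\pi)$. By (7.6) we can apply Lemma 2 to each term on the right of (7.4). States with $w_v=0$ contribute nothing, so (7.7) gives
$$\sigma_{t+1}\le C_1\sigma_t+e^{o(n)}\Psi(\pi).$$
There are only $N=o(n)$ steps. Q.E.D.

**Lemma 7.** *The probability that the run is ever stopped tends to zero.*

Proof: The rule at time zero applies with probability $o(1)$, by Chebyshev's inequality. Each count is binomial with mean $pn/2$, so $E|y_t-pn/2|\le\sqrt n$. Rule (a) therefore applies with probability at most $\sqrt{N/n}=o(1)$.

For (b), note that $\tilde w_v\le n^Nw_u$. The probability lost at one time is at most
$$\sum_uM\,\frac{Q(u)}{M'}\,n^N|w_u|\le e^{-n}.$$

For (d), the measure $\omega$ satisfies the bound (7.6), so its mass is at most $2^n$. Also $\omega\le\tilde w_v$. By Lemma 6 the probability lost at the end of an epoch is at most $2^ne^{-2n+o(n)}$.

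It remains to treat (c). Fix $u$ and a set $T$ with $w_u(T)\ge e^{-\kappa n}$, and consider the convex functional
$$\Phi(\omega)=\big(\omega(T)/w_u(T)\big)^k.$$
Let $v$ be $u$ or one of its descendants in the epoch.

If $w_v(T)<w_u(T)/\sqrt n$, then $\Phi(\sqrt n\,w_v^{a,y})\le1$ for all $a,y$.

Otherwise let $\nu$ be $w_v$ restricted to $T$ and normalized. By (7.6) its atoms are at most $\sqrt n\,e^{(\kappa-2\eta)n}\le e^{-\eta n}$. Rule (c) gives $\nu\le\sqrt n\,e^{\kappa n+\Lambda}w_u$. Moreover $\Psi_R(w_u)\le e^{2n}\Psi_R(\pi)$, by rule (d), or trivially in the first epoch. Since $R(\kappa n+\Lambda)\le3n/2$,
$$\Psi_R(\nu)\le e^{4n}\Psi_R(\pi)\le(D/\sqrt R)^n.$$
Thus Lemma 5 applies to $\nu$.

In either case, for every $y$,
$$E_a\Phi(\sqrt n\,w_v^{a,y})\le C_2^k\,\Phi(w_v)+1.$$
There are $n+1$ values of $y$, and the descendants of $u$ after $t$ steps have total weight at most $(n+1)^tQ(u)$. Starting from $\Phi(w_u)=1$, induction with (7.4) gives, after $t\ge1$ steps,
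$$\sum_vQ(v)\Phi(\tilde w_v)\le\big(2(n+1)C_2^k\big)^tQ(u)\le(2C_2)^{kN}Q(u).$$
Consequently every descendant $v$ that passes (b) satisfies
$$\tilde w_v(T)\le e^\Lambda w_u(T). \tag{7.9}$$

This holds for *every* $T$ with $w_u(T)\ge e^{-\kappa n}$. Let $T_v$ be the set of $x$ for which (c) applies at $v$. If it is non-empty it violates (7.9), so in all cases $w_u(T_v)<e^{-\kappa n}$.

Rule (c) at the preceding time gives $\tilde w_v\le\sqrt n\,e^\Lambda w_u$. By (7.5) and (7.7), the probability lost through (c) at one time is therefore at most
$$e^{o(n)}\sqrt n\,e^{\Lambda-\kappa n}\le e^{-\kappa n/2+o(n)}.$$
Summing over the $N$ times completes the proof. Q.E.D.

**7.6.** Proof of Theorem 1(i): The estimate is a function of the final state $v$. From (7.6), (7.7) and Lemma 7 we get
$$P(\hat x=x)\le o(1)+e^{o(n)-2\eta n}=o(1).$$

For the mean square error, apply Lemma 6 to the pair $(\zeta,2)$, where $0<\zeta\le\eta/4$ is arbitrary. For the final states with $w_v\ne0$ write $\nu_v=w_v/|w_v|$. The probability of finishing at $v$ without being stopped is $Q(v)|w_v|$.

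By (7.7), the states with $|w_v|<e^{-\zeta^2n}$ carry probability $o(1)$. For the other states $|w_v|\le e^{\zeta^2n}|w_v|^2$. Hence, by (7.8), those among them with $\Psi_2(\nu_v)>e^{2\zeta^2n}\Psi_2(\pi)$ carry probability at most $e^{-\zeta^2n+o(n)}$. By Lemma 7 the remaining states carry probability $1-o(1)$.

Let $V(\nu)$ be the sum of the variances of the coordinates under $\nu$. Jensen's inequality and a direct calculation give
$$\Psi_2(\nu)\ge e^{-2\zeta V(\nu)},\qquad\Psi_2(\pi)\le\exp\big(-2p(1-p)\zeta n+\zeta^2n\big).$$
Each remaining state thus has $V(\nu_v)\ge(p(1-p)-2\zeta)n$. It follows that
$$E|\hat x-x|^2\ge\sum_vQ(v)|w_v|\,V(\nu_v)\ge\big(p(1-p)-2\zeta-o(1)\big)n.$$
Since $\zeta$ is arbitrarily small, (3.2) holds. Q.E.D.

## 8. Other abduction machines

**8.1.** The write-once property was used in 7.2, where the memories of all epochs together occupy little more than $L$ bits. For a machine that may erase everything, Corollary 1 and Section 4.1 place the critical memory between $cn^2/\log n$ and $(1+o(1))L^*$. We expect the upper value to be correct, but have not proved it.

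**8.2.** Our bounds concern memory and a single reading of the data. They do not show that decoding a stored corpus takes long. Nor do they cover Grenander's most informative version of the problem, in which the order of the productions and the bonds of the image are observed.
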